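# Stacked Random Thresholds Give a Vanishing Communication Rate in Event-Triggered Scalar Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article asks whether randomizing an event trigger can change the order of growth of the number of broadcasts in distributed optimization. We study the zero-gradient-sum algorithm with scalar, smooth, strongly convex costs on a connected undirected graph, where a node broadcasts once its state has moved by a threshold. With constant thresholds, the number of broadcasts grows linearly in time for almost all local minimizers. We then let each node redraw its threshold after each of its broadcasts, from a regular density on a sufficiently wide band, with the bands stacked along a suitable tree. Any prescribed accuracy is then reached and kept with an average communication rate that tends to zero almost surely. For distinct local minimizers, the expected number of broadcasts up to time $t$ has exact order $t(\ln\ln t)^{\mathrm{td}-2}/\ln t$, where $\mathrm{td}$ is the treedepth of the graph. No choice of bands or regular density beats the order $t/\ln t$. For a star with quadratic costs, we compute the leading constant and find that it does not depend on the threshold distribution.**

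***Index Terms*—Communication rate, distributed optimization, event-triggered control, stochastic thresholds.**

## I. Introduction

Event-triggered algorithms for distributed optimization let each node decide when its neighbors need a new value. Their purpose is to save messages, yet their theory says much more about convergence than about message counts. The usual guarantee is a minimum interevent interval, which bounds the count by a linear function of time. The survey [2] identifies the characterization of average communication rates as a gap in the field.

The zero-gradient-sum flow of Lu and Tang [3] is a standard setting for such algorithms. Chen and Ren [4] and Du et al. [5] equipped it with deterministic triggers, following work on consensus such as [6]. Tsang, Huang, Shi, and Johansson [1] randomized the threshold and obtained the stochastic event-triggered (SET) algorithm. They bounded its residual error and interevent intervals, tuned the distribution from these bounds, and observed savings in simulation. Huo et al. [7] carried the mechanism over to Nash equilibrium seeking. These results do not tell whether randomness achieves anything that a well-chosen constant threshold cannot.

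More is known for systems driven by noise. There, stochastic triggers can preserve Gaussianity [8] and perform at least as well as periodic sampling [9], and event- and time-triggered consensus have been compared at equal positive rates [10]. Without noise, one can bring a network to rest by changing the protocol. A common quantization grid creates equilibria [11], dithered quantization reaches agreement on a grid point [12], and the exchange of integer masses allows transmissions to stop [13]. The SET algorithm has no such provision. We know of no sublinear bound on its number of broadcasts, and of no separation in order of growth between random and constant thresholds.

We therefore ask whether a network that has reached its residual error must keep broadcasting at a positive rate, and whether randomness changes the answer. We treat scalar decision variables and the absolute-error part of the trigger of [1]. Threshold scales may differ between nodes, and each draw is held until the node next broadcasts. Our contributions in this setting are the following.

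1) Constant thresholds give a positive long-run rate for almost all local minimizers.
2) On every connected graph, wide and stacked bands of random thresholds give a rate that vanishes almost surely, at any prescribed accuracy.
3) For distinct local minimizers, we find the exact order of the expected number of broadcasts of every node under this design. The total is optimal within our class of random thresholds up to a power of $\ln\ln t$.
4) For a star with quadratic costs, the leading constant does not depend on the threshold distribution.

The mechanism has classical relatives. A single node facing a constant neighbor follows the absolute difference chain [14, Sec. VI.11], [15]. Slowing down through nested holding times of infinite mean is the idea behind the trap models of Bouchaud and Dean [16]. In those models the holding times are prescribed. Here, the main task is to show that the coupled nonlinear network generates them.

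Sections II–IV give the notation, the problem, and the algorithm. Section V states the main results, Section VI examines the role of the distribution, Section VII gives examples, and Section VIII concludes. Proofs are in the appendices.

## II. Notations and Preliminaries

### A. Linear Algebra

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\mathbf 1$ for the all-ones vector. Subvectors and submatrices are indexed by sets, as in $x_D$ and $Q_{DD}$.

### B. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes, positive edge weights, and Laplacian $L$.

An *elimination tree* of $\mathcal G$ is built recursively. One chooses a root, deletes it, and attaches to it an elimination tree of each remaining connected component. Let $D_j$ consist of node $j$ and its descendants. Then $D_j$ induces a connected subgraph, and its outside neighbors are ancestors of $j$.

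The depth of $j$ is $k_j$, the root has depth $0$, and the height of the tree is $H=1+\max_jk_j$. The smallest possible height is the *treedepth* $\mathrm{td}(\mathcal G)$ [17].

### C. Miscellaneous

We write $y\wedge s=\min(y,s)$. For integers $p\ge0$, let

$$\psi_p(t)=\frac{t(\ln\ln t)^p}{\ln t}\quad (t\ge e^e),$$

extended as a constant to $[0,e^e]$. This function is nondecreasing. The positive constants $c$ and $C$ may change from line to line.

## III. Problem Formulation

The nodes seek the minimizer $x^\star$ of $\sum_if_i$, where $f_i$ is known only to node $i$.

*Assumption 1:* Each $f_i:\mathbb R\to\mathbb R$ is twice continuously differentiable, with $0<m\le f_i''\le\mathcal L$.

This assumption holds throughout. It covers average consensus, where $f_i''\equiv1$.

Node $i$ has state $x_i$, last broadcast value $\hat x_i$, and error $e_i=\hat x_i-x_i$. Let $K_i(t)$ count its broadcasts in $(0,t]$. As in [1], performance is measured by

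$$\varepsilon(t)=\frac1N\sum_i(x_i(t)-x^\star)^2,\qquad \Gamma(t)=\frac1{Nt}\sum_iK_i(t).\tag{1}$$

*Definition 1:* An algorithm has *accuracy* $\epsilon$ if $\limsup_{t\to\infty}\varepsilon(t)\le\epsilon$ for every realization. It is *asymptotically silent* if $\Gamma(t)\to0$ almost surely.

We want to know when both properties hold and how fast $\Gamma(t)$ decays.

## IV. SET Algorithm

### A. Local Computation

Let $\alpha>0$ and $Q=\alpha L$. The computation law is that of [1]:

$$x_i(0)=\hat x_i(0)=\arg\min f_i,\qquad f_i''(x_i)\,\dot x_i=-(Q\hat x)_i.\tag{2}$$

It preserves the identity

$$\sum_if_i'(x_i(t))=0.\tag{3}$$

### B. Event-Triggered Communication

Let $0<a<1<\kappa$ and $\delta_i>0$. Node $i$ holds a number $\xi_i\in[a,1]$ and broadcasts as soon as $\xi_i\ge\kappa\exp(-L_{ii}e_i^2/\delta_i)$. Equivalently, it broadcasts when

$$|e_i|\ge T_i:=\sqrt{\delta_i\ln(\kappa/\xi_i)/L_{ii}}.\tag{4}$$

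The threshold $T_i$ lies in the *band* $[\theta_i,\Lambda\theta_i]$, where

$$\theta_i=\sqrt{\delta_i\ln\kappa/L_{ii}},\qquad \Lambda=\sqrt{\ln(\kappa/a)/\ln\kappa}.$$

The width $\Lambda$ becomes arbitrarily large as $\kappa\downarrow1$.

*Assumption 2:* Node $i$ draws $\xi_i$ at time $0$ and after each of its own broadcasts. All draws are independent. Their common density is *regular*, meaning bounded, continuous, and positive on $(a,1)$.

Beta distributions with both shape parameters at least $1$ qualify. Under Assumption 2, the density of $T_i$ is bounded above, and bounded below on compact subsets of the interior of its band.

*Definition 2:* The bands are *stacked* along an elimination tree if $\Lambda\theta_{j'}\le\theta_j$ whenever $j'$ is a child of $j$.

The tree only serves to select the $\delta_i$. Messages still travel on all edges of $\mathcal G$.

*Remark 1:* This trigger differs from that of [1] in three ways. The relative term is absent ($\beta=0$ in the notation of [1]), and $\delta_i$ depends on the node. Also, $\xi_i$ is held between broadcasts instead of being an exogenous stationary process. Each threshold is thus a sample from the prescribed distribution, as in the interevent calculation of [1, App. D].

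## V. Main Results

### A. Preliminary Analysis

For a nonempty set $D\subseteq\mathcal V$, define its *target* $u\in\mathbb R^D$ as follows. If $D=\mathcal V$, let $u=x^\star\mathbf 1$. Otherwise, $Q_{DD}$ is positive definite, and $u$ solves $Q_{DD}u=-Q_{DD^c}\hat x_{D^c}$. In both cases,

$$(Q\hat x)_D=Q_{DD}(\hat x_D-u).\tag{5}$$

The first lemma is a standard estimate (compare [1, Lemma 3]), stated for subnetworks.

*Lemma 1:* There are $C_0\ge1$ and $\gamma>0$, depending only on $Q,m,\mathcal L$, with the following property. If no node outside $D$ broadcasts during $(t',t)$, and $u$ is the target during this interval, then

$$\|x_D(t)-u\|\le C_0e^{-\gamma(t-t')}\|x_D(t')-u\|+C_0\sup_{[t',t]}\|e_D\|.$$

With constant or banded thresholds, states and velocities are therefore bounded. Each node then has a positive minimum interevent interval, which excludes Zeno behavior.

*Lemma 2:* For constant or banded thresholds, there is a deterministic $C$ such that, if neither $i$ nor $j$ broadcasts during $(t',t)$, then

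$$(t-t')\,|\hat x_i(t')-\hat x_j(t')|\le C.$$

*Proof:* Both lemmas are proved in Appendix A. ∎

### B. Lower Bounds on the Communication Rate

*Theorem 1:* Let $i\ne j$ be any two nodes.

1) If all thresholds are positive constants and $x_i(0)-x_j(0)\notin T_i\mathbb Z+T_j\mathbb Z$, then
$$\liminf_{t\to\infty}\frac{K_i(t)+K_j(t)}{t}>0.$$
2) Under Assumption 2, for any bands, if $x_i(0)\ne x_j(0)$, then
$$\liminf_{t\to\infty}\frac{\ln t}{t}\,\mathbb E[K_i(t)+K_j(t)]>0.$$

*Proof:* The proof is in Appendix B. ∎

The exceptional set in part 1 is countable. Constant thresholds, however large or unequal, thus fail to be asymptotically silent for almost all local minimizers.

### C. Asymptotic Silence

*Theorem 2:* There is a $\Lambda_0$, depending only on $Q,m,\mathcal L$, with the following property. Let Assumption 2 hold with $\Lambda\ge\Lambda_0$, and let the bands be stacked along an elimination tree with root $o$ and height $H$.

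1) The algorithm (2), (4) has accuracy $(C_0\Lambda\theta_o)^2$.
2) The total number of broadcasts of the root has finite expectation.
3) For $i\ne o$, $K_i(t)=O(\psi_{k_i-1}(t))$ almost surely and in expectation. In particular, the algorithm is asymptotically silent.
4) If the local minimizers are pairwise distinct, then for $i\ne o$

$$\mathbb E[K_i(t)]=\Theta\!\left(\frac{t(\ln\ln t)^{k_i-1}}{\ln t}\right),\qquad\text{and hence}\qquad \mathbb E[\Gamma(t)]=\Theta\!\left(\frac{(\ln\ln t)^{H-2}}{\ln t}\right).$$

*Proof:* The proof is in Appendices C and D. ∎

Any accuracy is obtained by scaling all $\delta_i$ together, and the tree can be chosen with $H=\mathrm{td}(\mathcal G)$.

*Remark 2:* The intuition is as follows. A node whose broadcast value misses its target by $r$ can stay quiet for a time of order $1/|r|$. A constant threshold allows only finitely many broadcast values, so the miss cannot become arbitrarily small. A random threshold lands within $\eta$ of the target with probability of order $\eta$, so $n$ broadcasts take a time of order $n\ln n$. Stacking keeps the descendants of a node from interrupting its quiet periods. Each non-root ancestor restarts this slowdown when it moves, which costs one factor $\ln\ln t$.

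*Remark 3:* The gain is asymptotic, and we have not optimized the constants. The thresholds span a ratio of at least $\Lambda^H$, and choosing $\Lambda$ requires knowledge of the network. The separation is from constant thresholds. We claim nothing against deterministic thresholds that vary with time or state.

The estimates behind Theorem 2 are invariant under scaling. A vanishing rate is therefore compatible with exact convergence.

*Corollary 1:* In the setting of Theorem 2, fix $q>1$ and divide every $\delta_i$ by $4$ at each time $n^q$, $n=1,2,\dots$. Then $\varepsilon(t)\le C\,4^{-t^{1/q}}$ for every realization, and $\mathbb E[\Gamma(t)]=O((\ln\ln t)^{H-2}/\ln t)$.

*Proof:* The proof is at the end of Appendix D. ∎

## VI. Role of the Threshold Distribution

In [1, Sec. VI], the mean and variance of $\xi_i$ are tuned to balance accuracy against communication. In our setting, Theorem 2 shows that the distribution does not affect the order of the long-run rate. For nodes attached only to the root, it does not affect the leading constant either.

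*Theorem 3:* In the setting of Theorem 2, let $i$ be a node whose only neighbor in $\mathcal G$ is $o$. If $f_i''\equiv m_i$ and $x_i(0)\ne x_o(0)$, then

$$\frac{\ln t}{t}K_i(t)\to\frac{\alpha L_{ii}}{m_i}\quad\text{in probability.}$$

*Proof:* The proof is in Appendix E. ∎

Consider a star rooted at its hub, with quadratic costs and distinct local minimizers. Then $\Gamma(t)\ln t\to\frac\alpha N\sum_{i\ne o}L_{ii}/m_i$ in probability. The limit involves neither the density nor $a,\kappa,\delta_i$. To leading order, higher accuracy costs no additional communication.

## VII. Illustrative Examples

Take a node $i$ as in Theorem 3 whose neighbor has stopped broadcasting, and let $\mu=m_i/(\alpha L_{ii})$.

Suppose first that it uses a constant threshold $T$. Let $\omega\in(0,1)$ be the fractional part of $|\hat x_i-\hat x_o|/T$. This distance eventually alternates between $\omega T$ and $(1-\omega)T$, so the interevent intervals alternate between $\mu/\omega$ and $\mu/(1-\omega)$. The node broadcasts forever at rate $2\omega(1-\omega)/\mu$. With a random threshold, its average rate up to time $t$ is instead asymptotic to $1/(\mu\ln t)$ in probability.

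Table I specializes part 4 of Theorem 2 to three graphs, using trees of minimum height.

**TABLE I. Order of the expected communication rate**

| Graph | Treedepth | Order of $\mathbb E[\Gamma(t)]$ |
|---|---|---|
| Star | $2$ | $1/\ln t$ |
| Path | $\lceil\log_2(N+1)\rceil$ | $(\ln\ln t)^{\lceil\log_2(N+1)\rceil-2}/\ln t$ |
| Complete graph | $N$ | $(\ln\ln t)^{N-2}/\ln t$ |

## VIII. Conclusion

For scalar costs and absolute-error triggers, randomness changes the long-run behavior of the zero-gradient-sum algorithm. Constant thresholds generically broadcast at a positive rate. Wide, stacked, independently redrawn thresholds are asymptotically silent on every connected graph, and we determined the exact order of their expected broadcast count.

Our proofs do not cover vector variables, the relative term of [1], or exogenous threshold processes. It also remains open for which networks another choice of bands removes the factors $\ln\ln t$.

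## Appendix A: Proofs of Lemmas 1 and 2

For Lemma 1, let $w=x_D-u$ and use the Lyapunov function of [3]:

$$V=\sum_{v\in D}\big(f_v(u_v)-f_v(x_v)-f_v'(x_v)(u_v-x_v)\big).$$

It lies between $\frac m2w^Tw$ and $\frac{\mathcal L}2w^Tw$. By (2) and (5),

$$\dot V=-w^TQ_{DD}(w+e_D)\le-\tfrac12w^TQ_{DD}w+\tfrac12e_D^TQ_{DD}e_D.$$

If $D\ne\mathcal V$, positive definiteness gives $V\le Cw^TQ_{DD}w$. If $D=\mathcal V$, then by (3), replacing $x^\star$ in $V$ by the mean $\bar x$ of the states can only increase $V$. Hence $V\le\frac{\mathcal L}2\sum_v(x_v-\bar x)^2\le Cw^TQw$.

In both cases, $\dot V\le-2\gamma V+C\|e_D\|^2$ for some $\gamma>0$. Integrating and taking the worst constants over the finitely many sets $D$ proves the lemma. The initial condition was used only through (3), and only for $D=\mathcal V$.

For Lemma 2, choose $\zeta$ such that $Q\zeta$ has entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. This is possible because $\mathcal G$ is connected. The function $\sum_v\zeta_vf_v'(x_v)$ is bounded by Lemma 1, and its derivative is $-(\hat x_i-\hat x_j)$. ∎

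## Appendix B: Proof of Theorem 1

*Part 1.* The value $\hat x_v$ stays in a bounded subset of $x_v(0)+T_v\mathbb Z$, which is a finite set. By hypothesis, these sets are disjoint for $v=i$ and $v=j$, so $|\hat x_i-\hat x_j|$ is bounded below. By Lemma 2, one of the two nodes broadcasts in every interval of a certain fixed length.

*Part 2.* Let $y_v^0,y_v^1,\dots$ be the successive broadcast values of node $v$, and $T_v^0,T_v^1,\dots$ its thresholds. Then $y_v^{n+1}=y_v^n\pm T_v^n$, and we say that the draw $T_v^n$ *creates* $y_v^{n+1}$. Order the draws of $i$ and $j$ chronologically. At a tie, execute the broadcasts first, then the draw of $i$, then that of $j$.

When $T_i^n$ is drawn, let $S$ contain the current value of $j$. If the current threshold of $j$ has already been drawn, add to $S$ that value plus and minus the threshold. Let $\Delta$ be the distance between $S$ and $\{y_i^n\pm T_i^n\}$, and define $\Delta$ symmetrically for draws of $j$.

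The set $S$ has at most three points and is known before the draw. Since the density is bounded, $\mathbb P(\Delta<\eta\mid\text{past})\le C\eta$. Therefore

$$\mathbb E[t\wedge(C/\Delta)\mid\text{past}]\le C'\ln t\qquad(t\ge2).$$

Split $[0,t]$ into the intervals between successive broadcasts of the two nodes. By Lemma 2, the first has length at most $C/|x_i(0)-x_j(0)|$. On any other interval, at least one of the two current values was created by a draw. Charge the interval to the later creating draw.

At the time of that draw, the other value was initial or already created, and it had not been superseded. It therefore belonged to $S$, so the interval has length at most $C/\Delta$ by Lemma 2. Each draw is charged at most twice, once for the other node's current value and once for its next value.

There are $K_i(t)+K_j(t)+2$ draws by time $t$, and whether a draw is made by time $t$ is known before its value is revealed. Taking expectations gives

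$$t\le C+C\ln t\,\big(\mathbb E[K_i(t)+K_j(t)]+2\big).\qquad∎$$

## Appendix C: Construction of Long Quiet Periods

### A. Subsystems

Fix a node $j$, and write $D=D_j$, $R=D\setminus\{j\}$, and $\theta=\theta_j$. By stacking, $\|e_R\|\le\theta$. Statements about $R$ are vacuous if it is empty.

The *subsystem* $\Sigma_j$ is the algorithm on $D$ with all outside broadcast values held fixed forever. Let $u$ be its target. It may start from any state with $|e_v|<T_v\in[\theta_v,\Lambda\theta_v]$ for $v\in D$, subject to (3) if $j=o$. Later draws follow Assumption 2. A state is *$B$-bounded* if $\|x_D-u\|\le B$.

The numbered constants $C_0,\dots,C_3$ depend only on $Q,m,\mathcal L$, and are chosen to work for all of the finitely many trees and nodes. In statements about subsystems, other constants may also depend on $B$, the bands, and the density. They do not otherwise depend on the starting state or the costs.

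By Lemma 1, a $B$-bounded start remains $B'$-bounded for some $B'$. Velocities are bounded by (5), so consecutive broadcasts of any node are at least $c$ apart.

Let $t_0=0$, and let $t_l$ be the time of the $l$th broadcast of $j$, or $\infty$ if there is none. *Epoch* $l$ is $[t_l,t_{l+1})$. It has length $\tau_l$, threshold $T^l$, and *offset* $r_l=\hat x_j-u_j$. Thus

$$r_{l+1}=r_l\pm T^l.\tag{6}$$

For $l\ge1$, let $\mathcal F_l$ be the history through $t_l$, including all draws made so far except $T^l$. Conditioning on $\mathcal F_l$ is understood on $\{t_l<\infty\}$.

Define $h\in\mathbb R^D$ by $h_j=1$ and $(Q_{DD}h)_R=0$, and put $g=(Q_{DD}h)_j=h^TQ_{DD}h$. The maximum principle gives $0\le h\le\mathbf 1$. For the root, $h=\mathbf 1$ and $g=0$. For other nodes, $0<g\le Q_{jj}$. By (5), during epoch $l$,

$$\frac{d}{dt}\sum_{v\in D}h_vf_v'(x_v)=-g\,r_l.\tag{7}$$

During that epoch, the target of $R$ is $u_R+r_lh_R$. For each child $j'$, the nodes of $D_{j'}$ then evolve as $\Sigma_{j'}$, started from a $C$-bounded state.

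*Lemma 3:*

1) If $j\ne o$, there is a $C_*$ such that $\tau_l\le C_*/|r_l|$ for $l\ge0$. Moreover, for $l\ge1$,
$$\mathbb P(t_{l+1}<\infty,\ |r_{l+1}|<\eta\mid\mathcal F_l)\le C\eta.$$
2) Let $b\ge\theta$. Suppose that $|r_l|\le b$ and that $\|x_D(t')-u\|\le b$ at a time $t'$ in epoch $l$. Then, for the rest of the epoch,

$$\|x_R(t)-u_R\|\le4C_0b,\qquad |e_j(t)|\le C_1b+\frac{g|r_l|}{m}(t-t'),\tag{8}$$

where $C_1=2+5N\mathcal LC_0/m$.

*Proof:* The sum in (7) varies by at most $2N\mathcal LB'$, which bounds $\tau_l$. By (6), $|r_{l+1}|<\eta$ forces $T^l$ to lie within $\eta$ of $|r_l|$. This proves part 1.

For part 2, Lemma 1 applied to $R$ gives $\|x_R(t)-u_R-r_lh_R\|\le3C_0b$. This yields the first bound in (8), and also $\|x_R(t)-x_R(t')\|\le5C_0b$. Integrating (7) gives

$$m|x_j(t)-x_j(t')|\le g|r_l|(t-t')+5N\mathcal LC_0b.$$

Since $|e_j(t')|\le2b$, the second bound follows. ∎

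Choose $s_B$ with $C_0e^{-\gamma s_B}B'\le\theta$. Choose an integer $n_B$ such that any $n_B$ consecutive epochs starting from $e_j=0$ last longer than $s_B$. By Lemma 1,

$$t\ge t_l+s_B\ \text{ and }\ \sup_{[t_l,t]}|e_j|\le2\theta\quad\Longrightarrow\quad\|x_D(t)-u\|\le3C_0\theta.\tag{9}$$

We set $\Lambda_0=3C_1C_3+2$, where $C_3\ge6C_0+1$ is fixed in the next proof. A draw of $j$ is *small* if it is at most $2\theta$, and *large* if it exceeds $(\Lambda_0-1)\theta$.

### B. Non-Root Nodes

*Lemma 4:* Let $j\ne o$, $M=n_B+2$, $l\ge1$, and $0<\eta\le\theta$. There is an event $E_{l,\eta}$, determined by $\mathcal F_{l+M}$ and $T^{l+M}$, with $\mathbb P(E_{l,\eta}\mid\mathcal F_l)\ge c\eta$ on $\{r_l\ne0\}$. On this event:

1) $t_{l+M}\le t_{l+1}+C$ and $\eta/2<|r_{l+M}|\le\eta$.
2) $\tau_{l+M}\ge m\theta/(g\eta)$, whatever the later draws are.
3) At time $t_{l+M}$, the broadcast value of every child of $j$ is at distance at least $2\theta$ from its new target.

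*Proof:* We prescribe $M+1$ consecutive draws of $j$. No condition is placed on the draws of other nodes.

*Step 1: Relaxation.* For $l\le n<l+n_B$, require $T^n$ to be small and at distance at least $\theta/8$ from $|r_n|$. The allowed set contains a subset of $[3\theta/2,2\theta]$ of length $\theta/4$, so each requirement has conditional probability at least $c$.

By (6), the offsets $r_{l+1},\dots,r_{l+n_B}$ have magnitude at least $\theta/8$. The corresponding epochs have length at most $C$ by Lemma 3, and epoch $l$ is finite because $r_l\ne0$. By (9), at time $t_{l+n_B}$ both $\|x_D-u\|$ and $|r_{l+n_B}|$ are at most $3C_0\theta$.

*Step 2: Departure.* Require $T^{l+n_B}\in[C_3\theta,(C_3+1)\theta]$. At the end of this epoch, (6) and (8) give

$$d:=|r_{l+n_B+1}|\in[C_3\theta/2,\,2C_3\theta],\qquad\|x_R-u_R\|\le12C_0^2\theta.$$

By symmetry, assume that the new offset is $+d$. In the next step, time is measured from this broadcast.

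*Step 3: Return.* Consider the motion with $\hat x_j=u_j+d$ held fixed, which agrees with the true motion until $j$ broadcasts. Put

$$\sigma_-=\frac{m}{4Q_{jj}},\qquad\sigma_+=\frac{2\mathcal L}{g},\qquad W(t)=\mathrm{diag}\big(f_v''(x_v(t))\big)_{v\in R}.$$

Along this motion, $x_R-u_R=d\phi+\chi$, where

$$\begin{aligned}W\dot\phi&=-Q_{RR}\phi-Q_{Rj},&\phi(0)&=0,\\ W\dot\chi&=-Q_{RR}(\chi+e_R),&\|\chi(0)\|&\le12C_0^2\theta.\end{aligned}$$

Gronwall's inequality gives

$$\|\chi\|+\|e_R\|\le C_2\theta\quad\text{on }[0,\sigma_+],\tag{10}$$

for any $C_2\ge(12C_0^2+1)e^{\|Q\|\sigma_+/m}$.

The matrix $-W^{-1}Q_{RR}$ has nonnegative off-diagonal entries, so its flow preserves nonnegativity. Since $-Q_{Rj}\ge0$, we have $\phi\ge0$. Since $h_R-\phi$ solves the homogeneous equation from $h_R\ge0$, we also have $\phi\le h_R$.

We need a positive lower bound on $\phi$ as well. Set $\phi_j=1$, and let $\nu$ be the minimum of $|Q_{vv'}|/\mathcal L$ over all edges. For $v\in R$ and any neighbor $v'\in D$,

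$$\dot\phi_v\ge-\frac{\|Q\|}{m}\phi_v+\nu\phi_{v'}.$$

If $v$ is at distance $n$ from $j$ within $D$, induction gives $\phi_v(t)\ge e^{-\|Q\|t/m}(\nu t)^n/n!$. As $D$ is connected, $\phi\ge\phi_*\mathbf 1$ on $[\sigma_-,\sigma_+]$ for some $\phi_*>0$ depending only on $Q,m,\mathcal L$.

Neither $C_2$ nor $\phi_*$ depends on $C_3$, so we can now fix

$$C_3\ge\max\{6C_0+1,\ 4Q_{jj}C_2/g,\ 2(C_2+3)/\phi_*\}.$$

By (5),

$$f_j''(x_j)\dot x_j=-d\,(Q_{jj}+Q_{jR}\phi)-Q_{jR}(\chi+e_R).$$

The first bracket lies in $[g,Q_{jj}]$ because $0\le\phi\le h_R$. By (10), the last term has magnitude at most $Q_{jj}C_2\theta\le gd/2$. Hence $x_j$ decreases on $[0,\sigma_+]$ at a speed between $gd/(2\mathcal L)$ and $2Q_{jj}d/m$.

Require $T^{l+n_B+1}\in[d-\eta,d-\eta/2)$. This interval lies in $[2\theta,2C_3\theta]$, so it has conditional probability at least $c\eta$. The threshold is between $d/2$ and $d$, so node $j$ broadcasts at a time in $[\sigma_-,\sigma_+]$. Its new offset lies in $(\eta/2,\eta]$, which proves statement 1.

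At that moment, every child $j'$ satisfies

$$\hat x_{j'}-u_{j'}-r_{l+M}h_{j'}\ge d\phi_*-C_2\theta-\theta\ge2\theta,$$

which is statement 3. Moreover, $\|x_D-u\|\le d+C_2\theta\le3C_3\theta$.

*Step 4: Holding.* Require $T^{l+M}$ to be large. By (8) with $b=3C_3\theta$,

$$|e_j(t)|\le(\Lambda_0-2)\theta+\frac{g\eta}{m}(t-t_{l+M})$$

throughout epoch $l+M$. This proves statement 2. Multiplying the conditional probabilities of the four steps gives the bound $c\eta$. ∎

### C. The Root

*Lemma 5:* Let $j=o$ and $l\ge1$. With conditional probability at least $c$ given $\mathcal F_l$, an event determined by the history through $t_l+s_B$ occurs on which the root never broadcasts after $t_l+s_B$, whatever the later draws are. The same holds for $l=0$ under the initialization (2).

*Proof:* Regard the draws of every node as sampled in advance. For $0\le n\le n_B$, let $A_n$ be the event that:

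- the draws $T^l,\dots,T^{l+n-1}$ are small;
- $t_{l+n}\le t_l+s_B$;
- if the root's value is held fixed from $t_{l+n}$ on, then $|e_o|\le2\theta$ up to time $t_l+s_B$.

The event $A_n$ does not involve $T^{l+n}$.

If $T^l,\dots,T^{l+n_B}$ are all small, then $A_n$ occurs with $n$ equal to the number of root broadcasts in $(t_l,t_l+s_B]$. Hence some $A_n$ has conditional probability at least $c$. By independence, so does the union over $n$ of the events $A_n\cap\{T^{l+n}\text{ is large}\}$, after reducing $c$.

On this union, (9) applies at time $t_l+s_B$, and the offset then has magnitude at most $5C_0\theta$. Now (8), with $b=3C_3\theta$ and $g=0$, keeps $|e_o|$ below the large threshold forever. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

*Lemma 6:* Let $j\ne o$, $i\in D_j$, and $p=k_i-k_j$. If $\Sigma_j$ starts from a $B$-bounded state, then

$$\mathbb E[K_i(s)]\le C\psi_p(s)\qquad(s\ge0).\tag{11}$$

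If also $|r_0|\ge r_*$ and $\big||r_0|-T^0\big|\ge r_*$ for some $r_*>0$, then

$$\mathbb E[K_i(s)]\ge c\psi_p(s)\qquad(s\ge s_0),\tag{12}$$

where $c$ and $s_0$ may also depend on $r_*$.

*Proof:* Since $K_i(s)\le1+Cs$, it suffices to treat large $s$. Let $Z_l=s\wedge(C_*/|r_l|)$. This quantity is known at the start of epoch $l$ and bounds $\tau_l\wedge s$.

For $l\ge2$, Lemma 3 gives $\mathbb P(t_l\le s,\ Z_l>y)\le(C/y)\,\mathbb P(t_{l-1}\le s)$. Splitting the range of $Z_l$ dyadically and summing over $l$, we obtain, for every nondecreasing $U\ge0$,

$$\mathbb E\sum_{l\ge2:\ t_l\le s}U(Z_l)\le C\,\mathbb E[K_j(s)]\sum_{0\le n\le1+\log_2s}2^{-n}U(2^n).\tag{13}$$

Also, comparison with $\sum_n(\ln n)^{p-1}/n$ shows that, for $p\ge1$ and fixed $n_0$,

$$\sum_{n_0\le n\le\log_2s}2^{-n}\psi_{p-1}(2^n)=\Theta\big((\ln\ln s)^p\big).\tag{14}$$

We use induction on $p$, for all $j$ and $B$ simultaneously.

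*Upper bound for $p=0$.* Group the epochs $l\ge2$ into consecutive blocks of $M+1$. Their offsets are almost surely nonzero by Lemma 3. By Lemma 4, the duration $Y$ of a block starting at $t_l$ satisfies $\mathbb P(Y\ge y\mid\mathcal F_l)\ge c/y$ for $y\ge m/g$. Hence $\mathbb E[Y\wedge s\mid\mathcal F_l]\ge c\ln s$.

The sum of $Y\wedge s$ over the blocks that start by time $s$ is at most $2s$. The expected number of these blocks is therefore at most $Cs/\ln s$, which gives (11).

*Lower bound for $p=0$.* By (6), $|r_0|$ and $|r_1|$ are at least $r_*$, so $\tau_0+\tau_1\le2C_*/r_*$. The epochs cover $[0,s]$. Thus (13) with $U(y)=y$ gives

$$s\le2C_*/r_*+C\,\mathbb E[K_j(s)]\ln s.$$

*Upper bound for $p\ge1$.* Let $j'$ be the child of $j$ with $i\in D_{j'}$. During epoch $l$, the set $D_{j'}$ evolves as $\Sigma_{j'}$ from a $C$-bounded state. The broadcasts of $i$ in $(t_l,t_{l+1}\wedge s]$ are among those that this subsystem makes in time $Z_l$. By induction, their conditional mean is at most $C\psi_{p-1}(Z_l)$.

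Treating $l=0,1$ separately and using (13) and (14), we get

$$\mathbb E[K_i(s)]\le C\psi_{p-1}(s)+C\frac{s}{\ln s}(\ln\ln s)^p\le C'\psi_p(s).$$

*Lower bound for $p\ge1$.* Call $l\ge1$ *good* if $t_l\le s/4$ and $C_*/|r_l|\le s/4$. This event belongs to $\mathcal F_l$. For large $s$, index $1$ is good. By Lemma 3, the expected number of indices with $t_l\le s/4$ that are not good is at most $(C/s)\,\mathbb E[K_j(s/4)]$. By the case $p=0$, the expected number of good indices is thus at least $cs/\ln s$.

Put $\eta_n=2^{-n}\theta$ and $y_n=2^nm/g$. Consider those $n\ge n_0$ with $y_n\le s/4$, where $n_0$ is a large constant. Suppose that $l$ is good and $E_{l,\eta_n}$ occurs. By Lemma 4, $t_{l+M}\le s/2+C$, and $\Sigma_{j'}$ runs undisturbed for time $y_n$ from $t_{l+M}$. This run ends before time $s$.

At its start, the offset of $j'$ has magnitude at least $2\theta$, and its threshold is at most $\theta$. The induction hypothesis therefore applies with $r_*=\theta$. The conditional mean number of broadcasts of $i$ during this run is at least $c\psi_{p-1}(y_n)$.

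Different $l$ concern different epochs. For fixed $l$, the events $E_{l,\eta_n}$ are disjoint by statement 1 of Lemma 4. No broadcast is counted twice, and (14) gives

$$\mathbb E[K_i(s)]\ge c\,\frac{s}{\ln s}\sum_n2^{-n}\psi_{p-1}(y_n)\ge c'\psi_p(s).\qquad∎$$

*Proof of Theorem 2:* Part 1 follows from Lemma 1, because all errors are at most $\Lambda\theta_o$.

By Lemma 5, after each of its broadcasts the root has conditional probability at least $c$ of making at most $n_B$ more. Its total count thus has a geometric tail, which proves part 2.

Applying (11) to the children of the root in each root epoch gives

$$\mathbb E[K_i(t)]\le C\big(1+\mathbb E[K_o(\infty)]\big)\psi_{k_i-1}(t)\le C'\psi_{k_i-1}(t).\tag{15}$$

This bound is uniform over $B$-bounded starting states and over costs satisfying Assumption 1.

For the almost sure bound, first consider $\Sigma_j$ with $j\ne o$ and $p=k_i-k_j$. Let $s=2^n$ and split $(0,s^2]$ into $s$ intervals of length $s$. The count of $i$ in each interval is at most $Cs$. By (11), its conditional mean given the past is at most $C\psi_p(s)$.

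The conditionally centered counts are orthogonal, so their sum has variance at most $Cs^3$. Chebyshev's inequality gives

$$\mathbb P\big(K_i(s^2)>Cs\,\psi_p(s)+s^{7/4}\big)\le Cs^{-1/2}.$$

The Borel–Cantelli lemma and monotonicity of $K_i$ yield $K_i(t)=O(\psi_p(t))$ almost surely. Apply this to the child subsystems started at each of the countably many root epochs. Those started at the last root epoch coincide with the true process. This proves part 3.

For part 4, let $j$ be the child of the root with $i\in D_j$. Every broadcast value of the root has the form $x_o(0)+\sum_{l<n}\pm T_o^l$. Every broadcast value of $j$, and every such value plus or minus the current threshold, has the form $x_j(0)+\sum_{l<n'}\pm T_j^l$. The draws are independent and have densities, and $x_o(0)\ne x_j(0)$. Almost surely, therefore, no two of these countably many expressions, one for each node, coincide.

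Combining this with Lemma 5 for $l=0$, we find an $r_*>0$ and an event of positive probability, determined at time $s_B$, with two properties. The root never broadcasts again, and $\Sigma_j$ satisfies the hypothesis of (12). Hence $\mathbb E[K_i(t)]\ge c\,\psi_{k_i-1}(t-s_B)$ for large $t$. ∎

*Proof of Corollary 1:* Stage $n\ge0$ is $[n^q,(n+1)^q)$ and has length $\ell_n$. In this stage, use the variables $2^n(x_i-x^\star)$ and the costs $y\mapsto4^nf_i(x^\star+2^{-n}y)$. This preserves the dynamics, the identity (3), and the constants $m,\mathcal L$, and it restores the original bands.

Let $b_n=2^n\|x(n^q)-x^\star\mathbf 1\|$. By Lemma 1,

$$b_{n+1}\le2C_0e^{-\gamma\ell_n}b_n+2C_0\Lambda\theta_o.$$

Since $\ell_n\to\infty$, the sequence $b_n$ has a deterministic bound. Lemma 1 then gives $\varepsilon(t)\le C4^{-n}$ throughout stage $n$, which is the claimed error bound.

At most $N$ broadcasts occur when the thresholds are halved. By (15), stage $n$ therefore has expected count at most $C\psi_{H-2}(\ell_n)$. Up to time $t$ there are $O(t^{1/q})$ stages, each of length $O(t^{1-1/q})$. The total is $O(\psi_{H-2}(t))$. ∎

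## Appendix E: Proof of Theorem 3

The root broadcasts finitely often almost surely. It thus suffices to prove the limit for $\Sigma_i$ started at each fixed root epoch. Its offsets are almost surely nonzero, by the argument used for part 4 of Theorem 2. With $\theta=\theta_i$ and $\mu=m_i/Q_{ii}$, the dynamics give, for $l\ge1$,

$$|r_{l+1}|=\big||r_l|-T^l\big|,\qquad\tau_l=\mu T^l/|r_l|.$$

This is the absolute difference chain. It has the invariant density $\pi(r)=\mathbb P(T>r)/\mathbb E[T]$ [14], [15]. Indeed, for independent thresholds $T$ and $T'$, one step maps $\pi$ to the density

$$\frac{\mathbb P(T'>T+r)+\mathbb P(T>r)-\mathbb P(T>T'+r)}{\mathbb E[T]}=\pi(r).$$

The chain enters $[0,\Lambda\theta]$ after finitely many steps and stays there. From that interval, $\lceil\Lambda\rceil$ small draws bring it into $[0,2\theta]$. After one more step, its density is bounded below on $[3\theta,5\theta]$.

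Hence $X_l=(|r_l|,T^l)$ satisfies Doeblin's minorization: a fixed power of its transition kernel dominates a fixed nonzero measure, uniformly in the starting point. We use two standard consequences [18, Ch. V]. First, the chain can be coupled to agree with a stationary copy after finitely many steps. Second, the stationary chain satisfies

$$|\mathrm{Cov}(F(X_0),F(X_l))|\le C\varrho^l\,\mathbb E[F(X_0)^2]$$

for some $\varrho<1$ and all square-integrable $F$.

In stationarity, $|r_l|$ and $T^l$ are independent, and $\pi=1/\mathbb E[T]$ on $[0,\theta]$. For $y\ge\mu\Lambda$, it follows that

$$\mathbb P(\tau_l>y)=\mathbb P\big(|r_l|<\mu T^l/y\big)=\frac{\mu\,\mathbb E[T]}{y\,\mathbb E[T]}=\frac\mu y.$$

The threshold distribution cancels at this point.

Now truncate at $y=n\ln n$. The probability that any of $\tau_1,\dots,\tau_n$ exceeds $y$ is at most $\mu/\ln n$. The sum $\sum_{l=1}^n(\tau_l\wedge y)$ has mean $(1+o(1))\mu n\ln n$. By the covariance bound, its variance is $O(ny)=o((n\ln n)^2)$.

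Chebyshev's inequality and the coupling give $t_n/(n\ln n)\to\mu$ in probability. Since $K_i(t)\ge n$ exactly when $t_n\le t$, we conclude that $K_i(t)\ln t/t\to1/\mu$ in probability. ∎
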